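\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\vt}{\vartheta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{A short proof of Bayesian consistency for dynamic spatial quantile models with interactive effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the Bayesian consistency theorem of Ando, Bai, Li and Song (2025) and of the two rate theorems on which they base it. Their Hellinger consistency statement follows from Hoeffding's lemma and Fubini's theorem, for any prior and without frequentist theory. The rates, and the consistency of the untempered posterior, follow from one Gaussian comparison that removes the quantile loss and the spatial dynamics together. The relative growth of the two panel dimensions is unrestricted. Stability is understood uniformly in the number of units, as in the authors' revised version. An example shows that an eigenvalue bound alone does not suffice.
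\end{abstract}

\section{Introduction}

In a dynamic spatial quantile model, the conditional quantile of each unit depends on its own past and on the current and past quantiles of its neighbours. Ando, Bai, Li and Song (2025), hereafter ABLS, combine this structure with heterogeneous coefficients and interactive effects. Their main theoretical result, Theorem 3, is Bayesian consistency. They reach it through average convergence rates for the frequentist estimator, with a correct number of factors (Theorem 1) and with too many (Theorem 2). In this paper, we prove all three theorems and keep their numbering.

The closest earlier work concerns static panels (Ando and Bai, 2020; Chen, Dolado and Gonzalo, 2021; Liu, 2026). Chen, Dolado and Gonzalo first prove consistency, and then obtain the rate from local packing numbers and chaining. Liu, who allows dependent errors, uses a low-rank entropy bound, chaining and peeling. Spectral norms of random matrices control the noise in penalised panel quantile regression (Feng, 2019; Belloni et al., 2023), where the quantile is linear in the unknown parameters.

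{\bf Theoretical challenges:} Here the loss is nonsmooth, there are of order $N+T$ parameters, and each quantile depends nonlinearly on the coefficients of all units. As their text describes it (Section 1 and Remark 7), the route of ABLS runs from preliminary consistency to rates, and from the frequentist theory to the posterior. Our comparison is with this description and with the static proofs above. We have not examined their supplement, and we use nothing from it.

{\bf Method of proof:} The likelihood in their Theorem 3 is tempered, so the expected likelihood ratio can be bounded at each parameter and then integrated. This idea is familiar from Walker and Hjort (2001), Bhattacharya, Pati and Yang (2019) and Syring and Martin (2023). For the other results, we observe that the whole array of losses is a Lipschitz function of the coefficients and the common component. The Sudakov--Fernique inequality then replaces the nonlinear model by a linear one with Gaussian noise, where it is enough to complete a square. Removing a Lipschitz map by Gaussian comparison is a known device (e.g., Bartlett and Mendelson, 2002). Subtracting a quadratic inside the supremum, to avoid peeling, is the offset method of Liang, Rakhlin and Sridharan (2015).

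The contribution is to combine these tools so that three simplifications result. First, the Bayesian theorem no longer depends on the frequentist estimator or on identification. Second, the rates need no preliminary consistency, covering numbers, chaining or peeling. Third, the conditions $\log(N)/T\to0$ and $N/T\to0$ disappear.

Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs. Appendix B gives an example concerning the assumptions, on which the proofs do not depend.

{\bf Notations:} We write $\|\cdot\|$ for the Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The induced matrix norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The matrix $M_V$ projects onto the orthogonal complement of the columns of $V$. Put $n=NT$ and $\delta_{NT}=\max(N^{-1/2},T^{-1/2})$. Positive constants $c,C$ may change between lines but do not depend on $N,T,i,t$ or the parameter. The level $\tau\in(0,1)$ is fixed and suppressed. Limits are taken as $N,T\to\infty$.

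\section{The dynamic spatial quantile model and its posterior}

Unit $i$ has regressors $x_{it}$ of fixed dimension, possibly including a constant, and coefficients $\phi_i=(\rho_i,\gamma_i,\delta_i,b_i')'$. Let $\phi$ have rows $\phi_i'$, and let $\rho,\gamma,\delta$ be the corresponding $N\times N$ diagonal matrices. Loadings and factors enter only through $\Gamma=\Lambda F'$, so we write $\vt=(\phi,\Gamma)$. Given spatial weights $W$, the $N\times T$ matrix of quantiles $Q=Q(\vt)$, with columns $Q_t$ and initial value $Q_0=0$, solves
\begin{equation}\label{model}
L_\phi Q=[x_{it}'b_i]+\Gamma,\qquad
(L_\phi Q)_t\equiv(I-\rho W)Q_t-(\gamma+\delta W)Q_{t-1}.
\end{equation}
With $A=(I-\rho W)^{-1}(\gamma+\delta W)$ and $P_h=A^h(I-\rho W)^{-1}$, the inverse operator is
\begin{equation}\label{inverse}
(L_\phi^{-1}V)_t=\sum_{h=0}^{t-1}P_hV_{t-h}.
\end{equation}

Let $\vt_0=(\phi_0,\Gamma_0)$ be the true parameter, $Q^0=Q(\vt_0)$ and $\Delta=\Delta(\vt)=Q(\vt)-Q^0$. The data are $y_{it}=Q^0_{it}+\varepsilon_{it}$. For the loss $q(u)=u(\tau-I(u\le0))$, which is $1$-Lipschitz, define
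\[
l_{it}(\vt)=q(\varepsilon_{it}-\Delta_{it})-q(\varepsilon_{it}),\qquad
D(\vt)=\sum_{i,t}l_{it}(\vt),\qquad \bar D(\vt)=ED(\vt).
\]
The frequentist estimator $\hat\vt$ minimises $D$ over the parameter space $\Theta$.

For $\omega>0$, the working likelihood is the asymmetric Laplace density
\[
p_\vt(Y)=\prod_{i,t}\omega\tau(1-\tau)\exp\{-\omega q(y_{it}-Q_{it}(\vt))\},
\qquad p_\vt/p_{\vt_0}=e^{-\omega D(\vt)}.
\]
Write $H(\vt)=\int(p_\vt^{1/2}-p_{\vt_0}^{1/2})^2$ for the squared Hellinger distance, and $\KL(\vt)=\int p_{\vt_0}\log(p_{\vt_0}/p_\vt)$. For a prior probability $\pi$, put
\[
\pi_{N,T}(\mathcal S)=\int_{\mathcal S}e^{-\omega D}\,d\pi,\qquad
\Pi(\mathcal S\mid Y)=\frac{\pi_{N,T}(\mathcal S)}{\int e^{-\omega D}\,d\pi}.
\]
ABLS take $\omega=1/n$, and their Theorem 3 asserts that
\begin{equation}\label{HC}
\pi_{N,T}(\{\vt\in\Theta:H(\vt)>\mu\})\to0\quad\text{for every }\mu>0.
\end{equation}
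The revision of their paper (Ando et al., 2026) uses the untempered posterior, $\omega=1$. We treat both scalings.

\section{Asymptotic results}

\subsection{Assumptions}

We condition throughout on the design, meaning the regressors and the true parameters. All bounds are uniform over designs satisfying the assumptions, so conditions on the design need hold only with probability approaching one. We keep the lettering of ABLS and list only what we use.

\subsubsection*{Assumptions A and B: Parameter space}
The Borel set $\Theta$ contains $\vt_0$. On $\Theta$, all entries of $\phi$ and $\Gamma$ are bounded by $C$, and $\operatorname{rank}\Gamma\le k$ for a fixed $k$. Also $\Gamma_0=\Lambda_0F_0'$ with $F_0'F_0/T=I_r$ and $r\le k$.

\subsubsection*{Assumption C: Errors}
The $\varepsilon_{it}$ are independent and $P(\varepsilon_{it}\le0)=\tau$. For constants $a\in(0,1]$ and $\underline g>0$, each has a density of at least $\underline g$ on $[-a,a]$.

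\subsubsection*{Assumption D: Spatial weights}
On $\Theta$, the matrices $W$ and $(I-\rho W)^{-1}$ are bounded by $C$ in $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and hence in $\|\cdot\|_2$.

\subsubsection*{Assumption E: Design}
Let $Z_i$ be the matrix with rows $z_{it}'=\big((WQ_t^0)_i,\ Q^0_{i,t-1},\ (WQ^0_{t-1})_i,\ x_{it}'\big)$.

\noindent(E1): $\|x_{it}\|\le C$.

\noindent(E2): $\lambda_{\min}\big(N^{-1}\sum_i(\lambda_{i0}\lambda_{i0}')\otimes M_{M_FZ_i}\big)\ge c$ whenever $F'F/T=I_r$.

\noindent(E3): $\lambda_{\min}(Z_i'M_{F_0}Z_i/T)\ge c$ for all $i$.

\noindent Here $\lambda_{i0}'$ is row $i$ of $\Lambda_0$. The summand in (E2) is the matrix $E_i(F)$ of ABLS, multiplied out.

\subsubsection*{Assumption F: Stability}
For a constant $\bar c<1$, we have $\|A^h\|_2\vee\|A^h\|_\infty\le C\bar c^{\,h}$ on $\Theta$ for all $h\ge0$.

\begin{remark}
Two conventions come from the revision (Ando et al., 2026, Section 2.3). First, the compact bounds apply to candidate parameters as well as to the truth. Second, Assumption F is the revised stability condition, whereas the 2025 text bounds only the eigenvalues of $A$. Appendix B shows that (\ref{HC}) can fail without the first convention, and that it can fail under the eigenvalue bound alone. Nor do we claim the rates under that bound alone. We also read the constants in (E2) and (E3) as uniform, and we correct the misplaced square in the 2025 definition of $H$.
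\end{remark}

\subsection{Convergence rates}

Let $\cZ(v)$ have entries $z_{it}'v_i$, and put $R(\vt)=\cZ(\phi-\phi_0)+\Gamma-\Gamma_0$. Identification enters only through the inequality
\begin{equation}\label{ID}
T\|\phi-\phi_0\|^2\le C\big(\|R(\vt)\|^2+N+T\big)\quad\text{on }\Theta.
\end{equation}

\begin{thm}
Let $k=r$. Suppose Assumptions A--D, (E1) and F hold, together with either (E2)--(E3) or (\ref{ID}). Then
\begin{equation}\label{rate}
\frac1N\sum_{i=1}^N\|\hat\phi_i-\phi_{i0}\|^2+\frac1{NT}\|\hat\Lambda\hat F'-\Lambda_0F_0'\|^2=O_p(\delta_{NT}^2).
\end{equation}
\end{thm}

The first term contains the four coefficient rates of ABLS. For the over-fitted model they impose the following condition.

\subsubsection*{Assumption G: Identification with surplus factors}
$\|M_{\Lambda_0}\cZ(v)M_F\|^2\ge cT\|v\|^2$ for all $v$ and all $F$ with $F'F/T=I_k$.

\begin{thm}
Let $k>r$. Suppose Assumptions A--D, (E1) and F hold, together with either Assumption G or (\ref{ID}). Then (\ref{rate}) holds.
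\end{thm}

\begin{remark}
We allow (\ref{ID}) because the 2025 identification conditions ask too much. If every $Z_i$ contains the constant column $\one$, then $M_{M_FZ_i}M_F\one=0$ for all $i$, so (E2) fails. Assumption G fails when $v$ is supported on one unit $i$ and the columns of $F$ span $Z_iv_i$. The proofs do not exploit these defects. Condition (\ref{ID}) is implied by the identification assumption of the revision, which is (\ref{ID}) without the term $N+T$. Appendix B gives a design satisfying (\ref{ID}) for every fixed $k$.
\end{remark}

\subsection{Bayesian consistency}

Statement (\ref{HC}) needs no condition on the prior. For the normalised posterior at a fixed $\omega$, we use the Kullback--Leibler property in a form suited to priors that change with $N$ and $T$.

\subsubsection*{Assumption H: Prior mass}
For every $\epsilon>0$, the set $\mathcal N_\epsilon=\{\vt\in\Theta:\KL(\vt)<\epsilon n\}$ satisfies $n^{-1}\log\pi(\mathcal N_\epsilon)\to0$.

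\begin{thm}
Suppose Assumptions A--D, (E1) and F hold.

(i) If $\omega=1/n$, then (\ref{HC}) holds for every prior. More generally, it holds in mean under Assumption C alone, provided that
\[
K\equiv1\vee\sup_{\vt\in\Theta}\max_{i,t}|\Delta_{it}(\vt)|=o(NT).
\]

(ii) If $\omega>0$ is fixed and Assumption H holds, then for every $\mu>0$,
\[
\Pi\big(\{\vt\in\Theta:\|Q(\vt)-Q^0\|^2>\mu NT\}\mid Y\big)\xrightarrow{p}0.
\]
\end{thm}

\begin{remark}
Part (i) is Theorem 3 of ABLS. Assumption F gives $K=O(1)$, far more than is needed. For example, $\|A\|_2\le1$ can replace Assumption F, because (\ref{inverse}) then gives $K\le CT\sqrt N$. This covers the sufficient condition for stationarity offered in the 2025 text. By Appendix B, $o(NT)$ cannot be replaced by $O(NT)$.
\end{remark}

\begin{remark}
The scaling $\omega=1/n$ makes (\ref{HC}) a weak statement: under Assumption F, the set in it is eventually empty. Part (ii) shows that the simplification does not rely on this scaling. By the bounds in Appendix A, it gives concentration in the average squared Hellinger distance per observation and in the excess risk $\bar D/n$. Under (\ref{ID}), it also gives concentration in the parameter distance of (\ref{rate}). We have not compared (ii) with the wording of the loss-based theorem announced in the revision.

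Assumption H is mild. By (\ref{hell}) and Lemma 2 below, $\mathcal N_\epsilon$ contains every admissible parameter whose $O(N+T)$ coordinates $(\phi,\Lambda,F)$ each lie within a small fixed distance of the truth. Prior mass $e^{-O(N+T)}$ on such sets is enough. Neither part controls mass outside $\Theta$, so Gaussian priors should be truncated to $\Theta$ for a statement about the whole posterior.
\end{remark}

\section{Conclusion}

The Hellinger consistency statement for this model is a pointwise exponential bound, integrated against the prior. The convergence rates and the consistency of the untempered posterior come from a single maximal inequality. The spatial and temporal dynamics enter that inequality only through a Lipschitz constant.

\appendix
\section{Proofs}

We use three general facts.
\begin{enumerate}
\item[(a)] If $|\zeta|\le b$, then $Ee^{s(\zeta-E\zeta)}\le e^{s^2b^2/2}$ for all real $s$ (Hoeffding, 1963).
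\item[(b)] Let $(\zeta_j)$ and $(\chi_j)$ be finite centred Gaussian vectors with $E(\zeta_j-\zeta_l)^2\le E(\chi_j-\chi_l)^2$ for all $j,l$. Then $E\max_j(\zeta_j+m_j)\le E\max_j(\chi_j+m_j)$ for any constants $m_j$. This is the Sudakov--Fernique inequality in the form of Vitale (2000). Chatterjee (2005, Theorem 1.2) gives a short proof by Gaussian integration by parts.
\item[(c)] An $N\times T$ matrix $G$ of independent standard normal variables satisfies $E\|G\|_2^2\le C(N+T)$ (Davidson and Szarek, 2001, Theorem II.13).
\end{enumerate}

\subsection{Preliminary lemmas}

\begin{lemma}
Under Assumption C, $\bar D(\vt)\ge c_0\|\Delta\|^2/K$ on $\Theta$, where $c_0=a\underline g/2$. Moreover,
\begin{equation}\label{hell}
H(\vt)\le\KL(\vt)\le\omega^2\|\Delta\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Integrating the derivative of $q$, as in Knight (1998), gives
\[
E\{q(\varepsilon-u)-q(\varepsilon)\}=\int_0^u\{P(\varepsilon\le s)-\tau\}\,ds.
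\]
For $|s|\le K$, the integrand has the sign of $s$ and modulus at least $\underline g\min(|s|,a)\ge\underline g a|s|/K$. This proves the first claim. Under $p_{\vt_0}$, each error has $\tau$-quantile zero and density at most $\omega$, so the integral is at most $\omega u^2$. Since $\KL$ is $\omega$ times the mean of $D$ under $p_{\vt_0}$, we obtain $\KL\le\omega^2\|\Delta\|^2$. Finally, $H\le\KL$ follows from $-\log x\ge2(1-\sqrt x)$.
\end{proof}

The next two lemmas assume A--D, (E1) and F. Define
\[
d(\vt,\tilde\vt)^2=T\|\phi-\tilde\phi\|^2+\|\Gamma-\tilde\Gamma\|^2,\qquad d(\vt)=d(\vt,\vt_0).
\]

\begin{lemma}
We have $K\le C$ and $\|Q(\vt)-Q(\tilde\vt)\|\le Cd(\vt,\tilde\vt)$ on $\Theta$. Under (\ref{ID}), also $d(\vt)^2\le C(\|\Delta\|^2+N+T)$.
\end{lemma}

\begin{proof}
Assumptions D and F bound $\sum_h\|P_h\|_\infty$ and $\sum_h\|P_h\|_2$. By (\ref{inverse}), the first bound gives $|Q_{it}(\vt)|\le C$, and the second gives $\|L_\phi^{-1}V\|\le C\|V\|$. Subtracting two copies of (\ref{model}) yields the exact identity
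\begin{equation}\label{diff}
L_\phi\{Q(\vt)-Q(\tilde\vt)\}=\tilde\cZ(\phi-\tilde\phi)+\Gamma-\tilde\Gamma,
\end{equation}
where $\tilde\cZ$ is $\cZ$ with $Q(\tilde\vt)$ in place of $Q^0$. Its regressors are bounded, so $\|\tilde\cZ(v)\|\le C\sqrt T\|v\|$. The Lipschitz bound follows.

At $\tilde\vt=\vt_0$, identity (\ref{diff}) gives $\|R\|=\|L_\phi\Delta\|\le C\|\Delta\|$. Combine this with (\ref{ID}) and $\|\Gamma-\Gamma_0\|\le\|R\|+C\sqrt T\|\phi-\phi_0\|$ for the last claim.
\end{proof}

\begin{lemma}
For every $\eta>0$, the nonnegative variable
\[
\xi_\eta=\sup_{\vt\in\Theta}\big\{|D(\vt)-\bar D(\vt)|-\eta\,d(\vt)^2\big\}
\]
satisfies $E\xi_\eta\le C(N+T)/\eta$, with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
By continuity and monotone convergence, we may take $\Theta$ finite, with $\vt_0\in\Theta$. Let $(l^*_{it})$ be an independent copy of $(l_{it})$. Independently of both, let $g_{it}$ be independent centred normal variables scaled so that $E|g_{it}|=1$. For either sign,
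\begin{align}
E\sup_\vt\{\pm(D-\bar D)-\eta d^2\}
&\le E\sup_\vt\Big\{\pm\sum_{i,t}|g_{it}|(l_{it}-l^*_{it})-\eta d^2\Big\}\notag\\
&=E\sup_\vt\Big\{\sum_{i,t}g_{it}(l_{it}-l^*_{it})-\eta d^2\Big\}\notag\\
&\le E\sup_\vt\Big\{2\sum_{i,t}g_{it}l_{it}-\eta d^2\Big\}.\label{sym}
\end{align}
The first step is Jensen's inequality. The second holds because the processes $l_{it}-l_{it}^*$ are independent and symmetric. The third splits the supremum into two halves with the same distribution.

Given the errors, $\zeta_\vt=2\sum g_{it}l_{it}(\vt)$ is a centred Gaussian process. Since $q$ is $1$-Lipschitz, Lemma 2 bounds the variance of $\zeta_\vt-\zeta_{\tilde\vt}$ by $C_1^2d(\vt,\tilde\vt)^2$ for a constant $C_1$. This is exactly the increment variance of the linear process
\[
\chi_\vt=C_1\big\{\sqrt T\langle G_1,\phi-\phi_0\rangle+\langle G_2,\Gamma-\Gamma_0\rangle\big\},
\]
where $G_1,G_2$ have independent standard normal entries. By (b), we may replace $\zeta$ by $\chi$ in (\ref{sym}).

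As $\Gamma-\Gamma_0$ has rank at most $2k$, we have $\langle G_2,\Gamma-\Gamma_0\rangle\le\sqrt{2k}\|G_2\|_2\|\Gamma-\Gamma_0\|$. Hence $\chi_\vt\le J\,d(\vt)$ with $J^2=C_1^2(\|G_1\|^2+2k\|G_2\|_2^2)$. Completing the square gives $\chi_\vt-\eta d(\vt)^2\le J^2/(4\eta)$. The matrix $G_1$ has $O(N)$ entries, so $EJ^2\le C(N+T)$ by (c). Both one-sided suprema are nonnegative, as $\vt=\vt_0$ shows, and their sum therefore bounds $\xi_\eta$.
\end{proof}

\subsection{Proof of Theorems 1 and 2}

Suppose (\ref{ID}) holds. Lemmas 1 and 2 give a constant $\eta>0$ with $\bar D\ge2\eta d^2-C(N+T)$ on $\Theta$. Therefore
\[
0=D(\vt_0)\ge D(\hat\vt)\ge\eta\,d(\hat\vt)^2-\xi_\eta-C(N+T).
\]
By Lemma 3, $d(\hat\vt)^2=O_p(N+T)$. Dividing by $NT$ gives (\ref{rate}).

It remains to derive (\ref{ID}) from the conditions of ABLS, by projections in the manner of Bai (2009) and Moon and Weidner (2015). Put $v=\phi-\phi_0$, and factor $\Gamma=\Lambda F'$ with $F'F/T=I_k$. Then $\|\Lambda\|^2=\|\Gamma\|^2/T\le CN$. Under Assumption G,
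\[
\|R\|^2\ge\|M_{\Lambda_0}RM_F\|^2=\|M_{\Lambda_0}\cZ(v)M_F\|^2\ge cT\|v\|^2.
\]

Now let $k=r$ and assume (E2)--(E3). Row $i$ of $R$, written as a column, is $R_i=Z_iv_i+F\lambda_i-F_0\lambda_{i0}$. Multiplication by $M_{M_FZ_i}M_F$ removes its first two terms. Applying (E2) to the vector $\operatorname{vec}(M_FF_0)$ thus gives
\[
\|R\|^2\ge\sum_i\|M_{M_FZ_i}M_FF_0\lambda_{i0}\|^2\ge cN\|M_FF_0\|^2=cN\|M_{F_0}F\|^2.
\]
The last two squared norms both equal $Tr-\|F'F_0\|^2/T$. Since $M_{F_0}Z_iv_i=M_{F_0}R_i-M_{F_0}F\lambda_i$, condition (E3) yields
\[
cT\|v\|^2\le2\|R\|^2+2\|M_{F_0}F\|^2\|\Lambda\|^2\le C\|R\|^2.
\]
This proves (\ref{ID}) in both cases. \qed

\subsection{Proof of Theorem 3}

(i) Let $\mathcal S=\{\vt\in\Theta:H(\vt)>\mu\}$. By (\ref{hell}), $\|\Delta\|^2>\mu n^2$ on $\mathcal S$. Under the standing assumptions, $\|\Delta\|^2\le nK^2\le Cn$. Thus $\mathcal S$ is empty for large $n$, and (\ref{HC}) holds surely.

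Assume now only Assumption C and $K=o(n)$. Since $|l_{it}|\le|\Delta_{it}|$, fact (a) and Lemma 1 give
\[
Ee^{-D/n}\le\exp\Big\{-\frac{\bar D}n+\frac{\|\Delta\|^2}{2n^2}\Big\}
\le\exp\Big\{-\Big(\frac{c_0n}K-\frac12\Big)\frac{\|\Delta\|^2}{n^2}\Big\}.
\]
For large $n$, Fubini's theorem yields $E\pi_{N,T}(\mathcal S)\le\exp\{-\mu(c_0n/K-1/2)\}\to0$.

\medskip
(ii) We bound the numerator and denominator separately, as in Schwartz (1965). Put $U=\sup_\Theta|D-\bar D|$. Since $d^2\le Cn$ on $\Theta$, Lemma 3 with $\eta=\delta_{NT}$ gives $EU\le Cn\delta_{NT}=o(n)$. On $\mathcal S=\{\vt\in\Theta:\|\Delta\|^2>\mu n\}$, Lemma 1 gives $D\ge c\mu n-U$.

For fixed $\omega$, the errors under $p_{\vt_0}$ also satisfy Assumption C, so Lemma 1 gives $\KL\ge c\|\Delta\|^2$ on $\Theta$. Hence $D\le\sqrt n\|\Delta\|\le C\sqrt\epsilon\,n$ on $\mathcal N_\epsilon$, and
\[
\Pi(\mathcal S\mid Y)\le\frac{\exp\{-\omega(c\mu n-C\sqrt\epsilon\,n-U)\}}{\pi(\mathcal N_\epsilon)}.
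\]
Choose $\epsilon$ with $C\sqrt\epsilon=c\mu/2$. By Assumption H, the right side is $\exp\{-\omega c\mu n/2+o_p(n)\}$. \qed

\section{An example concerning the assumptions}

\begin{proposition}
There is a sequence of models with $r=1$, no intercept and $N/T\to0$ that satisfies Assumptions A--E, and (\ref{ID}) for every fixed $k$. In these models the spectral radius of $A$ is at most $1/2$ throughout $\Theta$. Nevertheless (\ref{HC}) fails, already for $k=1$, for a prior with mass $1/2$ at $\vt_0$ on whose support $\max_{i,t}|\Delta_{it}|=O(NT)$.
\end{proposition}

\begin{proof}
Let $N$ be a large multiple of $3$, $T=N^3$ and $m=\lceil\log_2n\rceil$. Index the units cyclically and set $(Wu)_i=w_iu_{i-1}$, where $w_i=2$ for $i\le m$ and $w_i=1/4$ otherwise. Take $\rho_i=\gamma_i=0$ and $\delta_i\in[0,1]$, with slopes, loadings and factors in $[-1,1]$. The spectral radius of $A=\delta W$ is at most $(\prod_iw_i)^{1/N}\to1/4$. The truth is $\delta_{i0}=0$ and $b_{i0}=\lambda_{i0}=f_{t0}=1$, with one regressor $x_{it}=\pm1$. The errors are independent normal variables with unit variance and $\tau$-quantile zero.

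\emph{Design.} Put $x_{i0}=-1$, $x_i=(x_{it})_{t=1}^T$ and $x_i^-=(x_{i,t-1})_{t=1}^T$. Consider the Gram matrix, divided by $T$, of the $2N+1$ vectors $\one,x_i,x_i^-$. For independent fair signs, its expected squared Frobenius distance from the identity is $O(N^2/T)\to0$. Fix signs for which its eigenvalues lie in $[1/2,2]$. Then (E3) holds, because
\[
Z_i=\big(w_i(x_{i-1}+\one),\ x_i^-+\one,\ w_i(x_{i-1}^-+\one),\ x_i\big).
\]

For (E2), split the units into triples $\{i,i+N/3,i+2N/3\}$. Within a triple the twelve sign vectors are distinct. Hence $\|\sum_jy_j\|^2\ge c\sum_j\|y_j\|^2$ for vectors $y_j$ in the three spaces $\operatorname{span}Z_j$. Given $F$ and a unit vector $u$, let $s$ be the largest of the three numbers $\|M_{M_FZ_j}u\|$. Choose $y_j$ with $\|M_Fy_j-u\|\le s$. Each $y_j$ has length at least $1-s$ and lies within $s$ of $\operatorname{span}(u,F)$, which has dimension at most two. Some combination of the $y_j$ with a unit coefficient vector therefore has length at most $\sqrt3s$. Thus $3s^2\ge c(1-s)^2$, so $s$ is bounded away from zero. Summing over the triples gives (E2).

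For (\ref{ID}), let $v=\phi-\phi_0$ and let $V$ be $\cZ(v)$ with the vectors $\one$ deleted. Then $\|V\|^2\ge cT\|v\|^2$. Also $\|V\|_2^2\le CT$, since $v$ has bounded entries, each row involves four sign vectors, and each sign vector occurs in two rows. The matrix $R-V$ has rank at most $2k+1$. Projecting off its row space gives $\|R\|^2\ge\|V\|^2-(2k+1)\|V\|_2^2$, which implies (\ref{ID}).

\emph{Failure of (\ref{HC}).} Define $\vt_1$ by $\delta_i=1$ for $i\le m$ and $b_1=\lambda_1=1$, with all other coefficients and loadings zero. Its factor is $f_1=x_{11}$ and $f_t=-x_{1t}$ for $t\ge2$. The only nonzero quantiles are $Q_{ii}(\vt_1)=2^ix_{11}$ for $i\le m$. Since $n\le2^m<2n$ and $|Q^0_{it}|\le2$,
\[
D(\vt_1)\le\sum_{i,t}|\Delta_{it}|\le6n,\qquad
n/2\le|\Delta_{mm}|\le\max_{i,t}|\Delta_{it}|\le3n.
\]
At $\omega=1/n$, the $(m,m)$ marginal of the working likelihood is shifted by between $1/2$ and $3$ scale units. Taking a marginal cannot increase the Hellinger distance, so $H(\vt_1)>\mu_0$ for some $\mu_0>0$ depending only on $\tau$. A prior with mass $1/2$ at each of $\vt_0$ and $\vt_1$ then has $\pi_{N,T}(\{H>\mu_0\})\ge e^{-6}/2$.
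\end{proof}

If the range of $\delta_i$ is reduced to $\{0\}$, Assumption F holds and $\vt_1$ lies outside the compact sets. The same example therefore shows that (\ref{HC}) must be confined to admissible parameters.

\end{document}
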